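\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\tendsp}{\xrightarrow{\ P\ }}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On exact conditions and rates for asymptotic normality of linear rank statistics under truncated binomial design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skorniakov gave sufficient conditions for asymptotic normality of the linear rank statistic stopped when one arm of a truncated binomial design becomes full. We bound its Kolmogorov distance to the normal law from both sides, for arbitrary scores, and deduce a necessary and sufficient condition under uniform negligibility. Normality holds for all orders of the responses if and only if the share $q$ of the $\lceil\sqrt n\rceil$ largest squared scores tends to zero. Under a mild spacing condition the worst error is of exact order $q^2$. We also give a criterion for the unstopped statistic. For every array of negligible scores, it fails to be asymptotically normal along some sequence of orders, however it is normed.
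\end{abstract}

\noindent\textbf{AMS subject classification:} 62G10; 62G20; 60F05; 62P10

\section{Introduction}

The truncated binomial design of Blackwell and Hodges \cite{BH} splits an even number $n$ of patients into two equal arms. A fair coin is tossed until one arm is full, and the patients who remain go to the other arm. Formally, let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs and let $\nu$ be the first time at which one of the signs has appeared $n/2$ times. The assignments are $T_j=\varepsilon_j$ for $j\le\nu$ and $T_j=-\varepsilon_\nu$ for $j>\nu$. Thus $\tau=n-\nu$ assignments are forced.

In a randomization test the response of the $j$-th patient is replaced by a score $a_j$, and only the assignments are random. We assume that the scores are not all equal, suppress the index $n$, and put
\[
s_j=\frac{a_j-\bar a}{\bigl(\sum_{k=1}^n(a_k-\bar a)^2\bigr)^{1/2}},\qquad
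V=\sum_{j\le\nu}s_j^2,\qquad
\sigma^2=\E V=\sum_{j=1}^n s_j^2\Prob(\tau\le n-j).
\]
Then $\sum s_j=0$, $\sum s_j^2=1$ and $0<\sigma\le1$. The full and the stopped linear rank statistics are
\[
S=\sum_{j=1}^n s_jT_j,\qquad W=\frac1\sigma\sum_{j\le\nu}s_jT_j .
\]

Sufficient conditions for asymptotic normality of the full statistic were given by Rosenberger and Rukhin \cite{RR} and by Zhang and Rosenberger \cite{ZR}; see Rukhin \cite{Ru} for several arms. The main result of Skorniakov \cite[Propositions 3.3 and 3.4]{Sk} gives sufficient conditions\footnote{The upper summation limit printed in \cite[Proposition 3.3]{Sk} is $\tau$. The proof there concerns $n-\tau$, as in our definition of $W$.} for $W\tendsd N(0;1)$. They cover the four families of scores in table \ref{tbl}, whatever the order of the responses.

In this paper we obtain conditions which are also necessary, and we find the size of the approximation error. The last column of table \ref{tbl} shows the outcome for the classical scores. Section \ref{s:aux} collects the tools and the constraints used. Section \ref{s:main} contains the results, examples and a comparison with earlier work. The proofs are in section \ref{s:proofs}.

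\begin{table}[ht]
\centering
\caption{Exact orders for the classical scores; $q$ and $\Delta^*$ are defined in subsection \ref{ss:worst}.}
\label{tbl}
\begin{tabular}{llcc}
\toprule
Scores & Score of rank $k$ & $q$ & Worst error $\Delta^*$\\
\midrule
Median & $\mathbf 1\{k>(n+1)/2\}$ & $n^{-1/2}$ & $n^{-1/2}$\\
Wilcoxon & $k$ & $n^{-1/2}$ & $n^{-1}$\\
van der Waerden & $\Phi^{-1}(k/(n+1))$ & $n^{-1/2}\ln n$ & $n^{-1}\ln^2n$\\
Savage & $\sum_{i=n-k+1}^n i^{-1}-1$ & $n^{-1/2}\ln^2n$ & $n^{-1}\ln^4n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Auxiliary results}\label{s:aux}

Throughout, $n\ge6$ is even, $r=\lceil\sqrt n\rceil$ and $m_p=\sum_j|s_j|^p$. By H\"older's inequality, $m_3\ge n^{-1/2}$ and $m_4\ge n^{-1}$. We denote by $Z$ a standard normal variable, by $\Phi$ its c.d.f., and we put
\[
\Delta(X)=\sup_x|\Prob(X\le x)-\Phi(x)|.
\]
The letters $c,C$ stand for positive constants which may change from line to line. They are absolute unless a subscript shows otherwise, and so are the constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$.

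The first proposition records elementary properties of the design. The limit law in it is due to \cite{RR}.

\begin{proposition}\label{p:design}
\begin{itemize}
\item[(a)] $\max_k\Prob(\tau=k)\lesssim n^{-1/2}$, $\E\tau^p\le C_pn^{p/2}$ for $p>0$, and $\tau/\sqrt n\tendsd|Z|$.
\item[(b)] Put $\zeta=T_\nu$ and $\xi=(\zeta T_j)_{j<\nu}$. Then $\zeta$ is a fair sign independent of $(\tau,\xi)$. Given $\tau=k$, the vector $\xi$ is uniform on the sign vectors of length $n-k-1$ with sum $k-1$.
\end{itemize}
\end{proposition}

Part (b) leads to sampling without replacement with a sampling fraction close to $1/2$.

\begin{proposition}\label{p:sample}
Let $N\ge2$, let $b_1,\dots,b_N$ be real numbers with sum zero, and let $\xi$ be uniform on the (nonempty) set of vectors in $\{-1,1\}^N$ with sum $N\rho$. Put
\[
Y=\sum b_j\xi_j,\qquad v=\sum b_j^2,\qquad H(t)=\min_u\sum\sin^2(tb_j+u).
\]
\begin{itemize}
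\item[(a)] For all real $t$, $\ |\E\e^{\ii tY}-\e^{-t^2v/2}|\lesssim\rho^2+N^{-1}+t^4\sum b_j^4$.
\item[(b)] If $v=1$, then $\Delta(Y)\lesssim\rho^2+\sum|b_j|^3$.
\item[(c)] If $v=1$, $\gamma>0$ and $H(t)\ge\gamma\min(t^2,N)$ for $0\le t\le N$, then $\Delta(Y)\le C_\gamma(\rho^2+\sum b_j^4)$.
\end{itemize}
\end{proposition}

These estimates are of a classical kind. The method is that of Erd\H os and R\'enyi \cite{ER}, part (b) also follows from H\"oglund \cite{Ho}, and expansions related to (c) are in \cite{BZ,Ro}. We include a proof in order to have the exact form needed here.

Lower bounds will come from the following known inequality (cf.\ \cite{Bo}):
\begin{equation}\label{e:fejer}
\Bigl|\int_{-1}^1(1-|t|)\bigl(\E\e^{\ii tX}-\e^{-t^2/2}\bigr)\,dt\Bigr|\lesssim\Delta(X).
\end{equation}
Indeed, the integral equals $\E F(X)-\E F(Z)$ with $F(x)=2(1-\cos x)/x^2$, and $F'$ is integrable.

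\subsection{Constraints}

\begin{itemize}
\item[(A1)] $\max_j|s_j|\to0$;
\item[(A2)] $\max_j|s_j|/\sigma\to0$;
\item[(A3)] $\sigma\to1$;
\item[(A4)] $\max_{j\ge n/2}s_j^2=o(n^{-1/2})$;
\item[(S$_\delta$)] among $s_1,\dots,s_n$ there are $l\ge\delta n$ values $x_1<\dots<x_l$ such that $\delta\le n^{3/2}(x_{i+1}-x_i)\le1/\delta$ for all $i<l$.
\end{itemize}
In the last constraint $0<\delta<1$. It does not involve the order of the scores, and it prevents them from lying on a coarse lattice.

\subsection{Implications}\label{ss:impl}

\begin{itemize}
\item[(i)] (A1) and (A3) together imply (A2).
\item[(ii)] (A4) implies (A3), because $1-\sigma^2\le\E\tau\cdot\max_{j\ge n/2}s_j^2$.
\item[(iii)] The hypotheses of \cite[Proposition 3.3]{Sk} are equivalent to (A1) and (A3). With $p_j=\Prob(\nu<j)$, they consist of (A1), $\liminf\sigma>0$ and
\[
\Xi:=\sum_{j\le\nu}s_j^2p_j-\sum_{j>\nu}s_j^2\tendsp0 .
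\]
Here $|\Xi|\le1$, $\E\Xi=-\sum s_j^2p_j^2$ and $1-\sigma^2=\sum s_j^2p_j$. Hence $(1-\sigma^2)^2\le\E|\Xi|\le2(1-\sigma^2)$, which gives the equivalence.
\end{itemize}

\section{Main results and examples}\label{s:main}

\subsection{The stopped statistic}

Put
\[
\kappa=1-\frac{\E\sqrt V}{\sigma}=\frac12\E\Bigl(\frac{\sqrt V}{\sigma}-1\Bigr)^2,\qquad
\lambda_p=\min\Bigl\{\frac{m_p}{\sigma^p},\ \max_j\Bigl|\frac{s_j}{\sigma}\Bigr|^{p-2}\Bigr\},\quad p=3,4 .
\]
Since $V$ is a function of $\tau$, the number $\kappa$ is an explicit finite sum.

\begin{theorem}\label{t:fixed}
For all $n$ and all scores,
\[
c\kappa-C\lambda_4\le\Delta(W)\le C(\kappa+\lambda_3).
\]
Under {\rm(S$_\delta$)} we also have $\Delta(W)\le C_\delta(\kappa+\lambda_4)$.
\end{theorem}

\begin{corollary}\label{c:iff}
Under {\rm(A2)} the following are equivalent:
\begin{itemize}
\item[(a)] $W\tendsd N(0;1)$;
\item[(b)] $V/\sigma^2\tendsp1$;
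\item[(c)] $\sigma^{-2}\sum_{j\le n-x\sqrt n}s_j^2\to1$ for every $x>0$.
\end{itemize}
\end{corollary}

As $V\le1$, (A3) implies (b). By subsection \ref{ss:impl}, the corollary therefore contains the main result of \cite{Sk}. The implication (b)$\Rightarrow$(a) can also be obtained from McLeish's theorem \cite{Mc}, by the argument of \cite{Sk}; the new parts are the converse and the bounds.

The inclusion is strict. Split the scores into the last $2\lfloor n^{1/4}\rfloor$ and the rest, and let each group have constant modulus, alternating signs and sum of squares $1/2$. Then (A2) and (c) hold, while $\sigma^2\to1/2$.

Implications (ii) and (iii) show that the condition $\max_{j\ge n/2}s_j^2=o((n\ln n)^{-1/2})$ of \cite[Proposition 3.4]{Sk} can be weakened to (A4). They also answer a question left open in \cite{Sk}: the hypotheses of \cite{ZR}, as quoted in \cite[Theorem 3.6]{Sk}, include (A1) and (A4), and so imply those of \cite[Proposition 3.3]{Sk}. By the corollary, $o$ cannot be replaced by $O$ in (A4). For if the last $2r$ scores are $\pm(2r)^{-1/2}$ and the others vanish, then $V\tendsd(1-|Z|/2)_+$, so (A2) holds and (b) fails.

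The role of $\kappa$ is that $W$ is close to a scale mixture of normal laws. Upper bounds for such mixtures in terms of the variance of the scale are known from the work of Bobkov, Chistyakov and G\"otze; see \cite[Section 4]{BCG}.

\subsection{The least favourable order of the responses}\label{ss:worst}

In the absence of ties the set of rank scores is known before the trial, and only their order depends on the data. Let $\Delta^*$ be the maximum of $\Delta(W)$ over all $n!$ orders of the scores, and let $q$ be the sum of the $r$ largest of the numbers $s_j^2$.

\begin{theorem}\label{t:worst}
For all $n$ and all scores,
\[
cq^2\le\Delta^*\le C(q^2+m_3).
\]
In particular, $\Delta^*\to0$ if and only if $q\to0$. Under {\rm(S$_\delta$)},
\[
cq^2\le\Delta^*\le C_\delta q^2 .
\]
\end{theorem}

\begin{corollary}\label{c:table}
For the four families of scores in table \ref{tbl}, without ties, $\Delta^*$ has the exact order shown there.
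\end{corollary}

Since $W$ is a martingale, one may compare this with the general martingale bounds of Haeusler \cite{Ha} and Mourrat \cite{Mo}. They contain the term $\|V/\sigma^2-1\|_p^{p/(2p+1)}$, which is optimal in general \cite{Mo}. For increasing Wilcoxon scores this term is of larger order than $n^{-1/4}$, whereas the true error is $O(n^{-1})$.

The logarithms in table \ref{tbl} can be removed by a random norming. Let $\tilde s$ be the mean of $s_1,\dots,s_{\nu-1}$ and put, with $0/0=0$,
\[
R=\frac{\sum_{j<\nu}(s_j-\tilde s)T_j}{\bigl(\sum_{j<\nu}(s_j-\tilde s)^2\bigr)^{1/2}} .
\]

\begin{proposition}\label{p:stud}
Under {\rm(S$_\delta$)}, $\Delta(R)\le C_\delta m_4$. For Wilcoxon, van der Waerden and Savage scores this is $O(n^{-1})$, uniformly in their order.
\end{proposition}

\subsection{The full statistic}

Put $B=\sum_{j>\nu}s_j$. Like $V$, it is a function of $\tau$.

\begin{theorem}\label{t:full}
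\begin{itemize}
\item[(a)] Let $\beta=\E\min(B^2,1)$ and $\omega=m_3+1-\sigma^2$. For all $n$ and all scores,
\[
c\beta-C\omega\le\Delta(S)\le C(\beta+\omega).
\]
Hence, under {\rm(A1)} and {\rm(A3)}, $S\tendsd N(0;1)$ if and only if $B\tendsp0$.
\item[(b)] Under {\rm(A1)}, $\E\e^{\ii tS}-\E[\cos(tB)\e^{-t^2V/2}]\to0$ uniformly on bounded sets of $t$.
\item[(c)] The average of $\Delta(S)$ over all orders of the scores is at most $Cm_3$.
\item[(d)] Every array of scores satisfying {\rm(A1)} can be ordered so that no centring and norming makes $S$ converge in law to $N(0;1)$.
\end{itemize}
\end{theorem}

The theorem of \cite{ZR}, as quoted in \cite{Sk}, assumes (A1), (A4) and a polynomial decay of all tail sums of length up to $\delta_1n^{\delta_2}$, where $\delta_2>1/2$. This forces $B\tendsp0$, so (a) contains that theorem. Part (b) gives a criterion under (A1) alone, for any norming bounded away from zero.

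If the responses are i.i.d.\ with a continuous law, all orders are equally likely. By (c), (A1) alone then gives $\Delta(S)\to0$ in probability. A time trend changes this. For increasing Wilcoxon scores $V\tendsp1$ and $B\tendsd\sqrt3|Z|$, so $S\tendsd N(0;4)$ by (b). Finally, (d) and theorem \ref{t:worst} show what stopping gains: when $q\to0$, the statistic $W$ is asymptotically normal along every sequence of orders, and no renorming of $S$ has this property.

\section{Proofs}\label{s:proofs}

\begin{proof}[Proof of proposition \ref{p:design}]
Let $D_j=\varepsilon_1+\dots+\varepsilon_j$. For $1\le k\le n/2$,
\[
\{\tau\ge k\}=\{|D_{n-k}|\ge k\},\qquad
\{\tau=k,\ \zeta=\pm1\}=\{D_{n-k-1}=\pm(k-1),\ \varepsilon_{n-k}=\pm1\}.
\]
The first identity gives the limit law, and with Hoeffding's inequality it gives $\Prob(\tau\ge k)\le2\e^{-k^2/(2n)}$ and hence the moment bounds. The second gives (b) and $\Prob(\tau=k)=\Prob(D_{n-k-1}=k-1)\lesssim n^{-1/2}$.
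\end{proof}

\begin{proof}[Proof of proposition \ref{p:sample}]
We may assume $|\rho|\le1/2$. Let $X_j$ be independent signs with mean $\rho$. Then $\xi$ has the law of $(X_j)$ given $\sum X_j=N\rho$, an event of probability $P\gtrsim N^{-1/2}$. Put
\[
\chi(x)=\E\e^{\ii x(X_1-\rho)}=\e^{-\ii\rho x}(\cos x+\ii\rho\sin x),\qquad\text{so that}\quad
|\chi(x)|\le\e^{-\frac38\sin^2x},\quad|\chi'|\le1 .
\]
Since $\sum X_j-N\rho$ is an even integer and $\sum b_j=0$,
\begin{equation}\label{e:ER}
f(t):=\E\e^{\ii tY}=\frac1{\pi P}\int_{-\pi/2}^{\pi/2}\prod_j\chi(u+tb_j)\,du,\qquad
\pi P=\int_{-\pi/2}^{\pi/2}\chi(u)^N\,du .
\end{equation}

\emph{A bound for all $t$.} Let $G(u)=\sum\sin^2(u+tb_j)$ attain its minimum $H(t)$ at $u_0$. The inequality $\sin^2(x-y)\le2\sin^2x+2\sin^2y$ gives $N\sin^2(u-u_0)\le4G(u)$. Thus $G(u)\ge H(t)/2+N\sin^2(u-u_0)/8$. The same inequality gives $\sum_{i,j}\sin^2(t(b_i-b_j))\le4NH(t)$. Using \eqref{e:ER} and $\sin^2x\ge x^2-|x|^3$, we get
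\begin{equation}\label{e:large}
|f(t)|\lesssim\e^{-3H(t)/16},\qquad H(t)\ge\tfrac12t^2v-2|t|^3\sum|b_j|^3 .
\end{equation}

\emph{A bound for small $t$.} Put $c_1=\frac38\sin^2\frac1{16}$ and $c_0=\sqrt{c_1}<\frac1{16}$. We claim that for $|t|\max|b_j|\le c_0$,
\begin{equation}\label{e:small}
|f(t)-\e^{-t^2v/2}|\lesssim\Bigl(|t|\sqrt v\,(\rho^2+N^{-1})+t^4\sum b_j^4\Bigr)\e^{-t^2v/8}.
\end{equation}
By rescaling we may take $t=1$; then $v\le c_1N$. By \eqref{e:ER}, the left side is at most $C\sqrt N\int_{-\pi/2}^{\pi/2}d(u)\,du$, where $d(u)=|\prod\chi(u+b_j)-\e^{-v/2}\chi(u)^N|$.

On $[-\frac14,\frac14]$ the function $\ell=\log\chi$ satisfies
\[
|\ell''(x)+1|=\Bigl|\frac{-\sin x+\ii\rho\cos x}{\cos x+\ii\rho\sin x}\Bigr|^2\le\rho^2+\tan^2x\le\tfrac12 .
\]
For $|u|\le1/8$, Taylor's formula therefore gives $\sum\ell(u+b_j)=N\ell(u)-v/2+J$, where $|J|\le v/4$ and $|J|\lesssim v(\rho^2+u^2)+\sum b_j^4$. Since $|\e^J-1|\le|J|\e^{|J|}$,
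\[
d(u)\lesssim\Bigl(v(\rho^2+u^2)+\sum b_j^4\Bigr)\e^{-cNu^2-v/4}.
\]
For $1/8<|u|\le\pi/2$, all of $|\chi(u)|$ and $|\chi(u+b_j)|$ are at most $\e^{-c_1}$. Replacing one factor at a time gives
\[
d(u)\lesssim\Bigl(\sum|b_j|+v\Bigr)\e^{-c_1N}\lesssim\sqrt{Nv}\,\e^{-c_1N}\lesssim\sqrt v\,N^{-3/2}\e^{-v/4}.
\]
Integration proves \eqref{e:small}. Part (a) follows, since it is trivial when $|t|\max|b_j|>c_0$.

\emph{Parts (b) and (c).} Let $v=1$, so that $N^{-1}\le\sum b_j^4\le\sum|b_j|^3\le1$. Suppose that $H(t)\ge\gamma\min(t^2,N)$ on $[0,T]$, where $T\le N$. Esseen's smoothing inequality states that
\[
\Delta(Y)\lesssim\frac1T+\int_0^T|f(t)-\e^{-t^2/2}|\,\frac{dt}t .
\]
Put $t_0=c_0(\sum b_j^4)^{-1/4}\ge c_0$. By \eqref{e:small}, the range $t\le t_0$ contributes $O(\rho^2+\sum b_j^4)$. For $t_0\le t\le T$ we have $\min(t^2,N)\ge c_0t$, so by \eqref{e:large} the integrand is at most $C_\gamma t^{-5}$. Hence
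\[
\Delta(Y)\le C_\gamma\Bigl(\rho^2+\sum b_j^4+T^{-1}\Bigr).
\]
For (c) take $T=N$. For (b) take $T=(8\sum|b_j|^3)^{-1}\le\sqrt N$ and $\gamma=1/4$, as \eqref{e:large} permits.
\end{proof}

\medskip\noindent\emph{A decomposition used in the remaining proofs.}
Let either $w_j=s_j$ or $w_j=s_j/\sigma$. With $N=\nu-1\ge n/3$, define the following functions of $\tau$:
\begin{gather*}
\bar w=\frac1N\sum_{j\le N}w_j,\qquad b_j=w_j-\bar w\ \ (j\le N),\qquad v=\sum b_j^2,\qquad\rho=\frac{\tau-1}N,\\
\mu=w_\nu+(\tau-1)\bar w,\qquad U=\sum_{j\le\nu}w_j^2,\qquad\theta=w_\nu^2+(n+\tau^2)\bar w^2 .
\end{gather*}
Take $\zeta,\xi$ from proposition \ref{p:design} and put $Y=\sum b_j\xi_j$. Then
\begin{equation}\label{e:dec}
\sum_{j\le\nu}w_jT_j=\zeta(\mu+Y),\qquad\mu^2\le2\theta,\qquad0\le U-v\le\theta .
\end{equation}
Also $\sum|b_j|^p\le2^p\sum_{j\le N}|w_j|^p$ for $p\ge1$, and $\max|b_j|\le2\max|w_j|$.

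The sum $N\bar w=-\sum_{j\ge\nu}w_j$ has $\tau+1$ terms, all with $j\ge n/2$. So $n^4\bar w^4$ is at most a constant times each of $\tau^3\sum w_j^4$ and $\tau^4\max_{j\ge n/2}w_j^4$. Proposition \ref{p:design}(a) now gives
\begin{equation}\label{e:theta}
\E\rho^4\lesssim n^{-2},\qquad
\E\theta^2\lesssim\min\Bigl\{n^{-1/2}\sum_{j=1}^nw_j^4,\ \max_{j\ge n/2}w_j^4\Bigr\}.
\end{equation}

Let $M$ be any function of $\tau$. Since $\zeta$ is an independent fair sign, proposition \ref{p:sample}(a) gives
\begin{equation}\label{e:cf}
\E\bigl(\e^{\ii t\zeta(M+Y)}\mid\tau\bigr)=\cos(tM)\,\e^{-t^2v/2}+O\Bigl(\rho^2+n^{-1}+t^4\sum b_j^4\Bigr).
\end{equation}
Let $\Delta_\tau$ be the value of $\Delta(Y/\sqrt v)$ computed conditionally on $\tau$, with $\Delta_\tau=1$ if $v=0$. Let $\Phi_{M,v}$ be the c.d.f.\ of the equal mixture of $N(M;v)$ and $N(-M;v)$. Then
\begin{equation}\label{e:cdf}
\sup_x\bigl|\Prob(\zeta(M+Y)\le x\mid\tau)-\Phi_{M,v}(x)\bigr|\le\Delta_\tau ,
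\end{equation}
and proposition \ref{p:sample}(b), applied on $\{v\ge1/2\}$, gives
\begin{equation}\label{e:BE}
\E\Delta_\tau\lesssim n^{-1}+\min\Bigl\{\sum_{j=1}^n|w_j|^3,\ \max_j|w_j|\Bigr\}+\Prob(v<1/2).
\end{equation}

Finally, we claim that under (S$_\delta$)
\begin{equation}\label{e:smooth}
\E\Delta_\tau\le C_\delta m_4 .
\end{equation}
As $\Delta_\tau$ is scale invariant, take $w=s$. As $m_4\ge1/n$, we may take $n$ large in terms of $\delta$. It suffices to prove $\Delta_\tau\le C_\delta(\rho^2+m_4)$. If $\tau+1>\delta n/4$, then $\rho\ge\delta/8$ and this is trivial. So let $\tau+1\le\delta n/4$.

Fix $u$ and $0<t\le n^{5/4}$. Put $h=tn^{-3/2}\le n^{-1/4}$ and $\eta=\delta^2\min(1,nh)/32$. The gaps between the points $tx_i+u$, $i\le l$, lie in $[\delta h,h/\delta]$. These points meet at most $lh/\delta+2$ of the intervals $[\pi k-\eta,\pi k+\eta]$, $k\in\mathbb Z$, and each interval contains at most $2\eta/(\delta h)+1$ of them. The number of points in these intervals is thus at most
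\[
\frac{2\eta l}{\delta^2}+\frac{lh}\delta+\frac{4\eta}{\delta h}+2
\le\frac l{16}+\frac{l}{\delta n^{1/4}}+\frac{\delta n}8+2\le\frac l2 .
\]
Hence at least $l/2-(\tau+1)\ge\delta n/4$ indices $j\le N$ satisfy $|\sin(ts_j+u)|\ge2\eta/\pi$. Since $u$ was arbitrary, $H(t)\ge c_\delta\min(t^2,n)$ for $0\le t\le n^{5/4}$. As $H(t)\le t^2v$, it follows that $c_\delta\le v\le1$. So proposition \ref{p:sample}(c) applies to the numbers $b_j/\sqrt v$, and \eqref{e:smooth} follows.

\begin{proof}[Proof of theorem \ref{t:fixed}]
Take $w_j=s_j/\sigma$, so that $W=\zeta(\mu+Y)$, $U=V/\sigma^2$ and $\E U=1$. If $\lambda_4>1$, then $\max|w_j|>1$ and $\lambda_3>1$, and all claims are trivial. Let $\lambda_4\le1$. Then $\max|w_j|\le1$ and $m_4\le\lambda_4\le\lambda_3$. With $A=\sum_{j=1}^nw_j^2\ge1$ we have
\[
n^{-1}\le A/n\le\lambda_4,\qquad\E\sum b_j^4\le16\lambda_4,\qquad\E\theta^2\lesssim\lambda_4 .
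\]

Put $y=\mu^2+v$. Optional stopping gives $\E W^2=\E U=1$. On the other hand,
\[
\E(W^2\mid\tau)=\mu^2+v(1-\rho^2)\frac N{N-1},
\]
and $v\le A$. Therefore
\begin{equation}\label{e:mean}
\E y=1+O(\lambda_4).
\end{equation}
Let $\psi(x)=\min(x^2,|x|)$ and $\kappa'=\E\psi(y-1)$. We have $\psi(U-1)\asymp(\sqrt U-1)^2$ and $\psi(x+x')\le4\psi(x)+4\psi(x')$. By \eqref{e:dec}, $|y-U|\le2\theta$. Hence
\begin{equation}\label{e:kappa}
\kappa'\lesssim\kappa+\lambda_4,\qquad\kappa\lesssim\kappa'+\lambda_4 .
\end{equation}

\emph{Lower bound.} Let $|t|\le1$ and $z=t^2(y-1)/2$. From \eqref{e:cf}, \eqref{e:mean} and $|\cos x-\e^{-x^2/2}|\lesssim x^4$ we obtain
\[
\E\e^{\ii tW}-\e^{-t^2/2}=\e^{-t^2/2}\E(\e^{-z}-1+z)+O(\lambda_4).
\]
The left side is real, and $\e^{-z}-1+z\gtrsim\psi(z)\ge t^4\psi(y-1)/4$. So \eqref{e:fejer} gives $\Delta(W)\ge c\kappa'-C\lambda_4$, and \eqref{e:kappa} yields the lower bound.

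\emph{Upper bounds.} Uniformly in $x$,
\begin{equation}\label{e:taylor}
\bigl|\Phi_{\mu,v}(x)-\Phi(x)-\tfrac12(y-1)\Phi''(x)\bigr|\lesssim\psi(y-1)+\mu^4 .
\end{equation}
If $\mu^2>1/4$ or $|y-1|>1/4$, this holds because the left side is at most $1+|y-1|$. Otherwise $1/2\le v\le5/4$. Taylor's formula, first in $\mu$ and then in $v$, gives
\[
\Phi_{\mu,v}=\Phi_{0,v}+\tfrac12\mu^2\Phi_{0,v}''+O(\mu^4)
=\Phi+\tfrac12(v-1+\mu^2)\Phi''+O\bigl(\mu^4+(v-1)^2\bigr),
\]
which implies \eqref{e:taylor}. Take expectations and use \eqref{e:cdf}, \eqref{e:mean} and \eqref{e:kappa} to get
\[
\Delta(W)\lesssim\kappa+\lambda_4+\E\Delta_\tau .
\]
Moreover, $\Prob(v<1/2)\le\Prob(|y-1|>1/4)+\Prob(\mu^2>1/4)\lesssim\kappa+\lambda_4$. The two upper bounds now follow from \eqref{e:BE} and \eqref{e:smooth}.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:iff}]
Under (A2), $\lambda_3,\lambda_4\to0$. By theorem \ref{t:fixed}, (a) is then equivalent to $\kappa\to0$. Since $U=V/\sigma^2$ has mean one, $\sqrt U$ is uniformly integrable, and $\kappa\to0$ is equivalent to (b). The expression in (c) is a nonincreasing function $u_n(x)$, and $U=u_n(\tau/\sqrt n)$. The limit law of $\tau/\sqrt n$ is carried by $(0,\infty)$, so (c) implies (b). It also gives positive mass to $(0,x)$ and to $(x,\infty)$ for every $x>0$, so (b) implies (c).
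\end{proof}

\begin{proof}[Proof of theorem \ref{t:worst}]
We have $q\ge r/n\ge1/r$. Each $s_j^2$ outside the $r$ largest is at most $q/r$. Hence $m_4\le q^2+q/r\le2q^2$. Also $m_3\le\max|s_j|\le\sqrt q$, so the criterion for $\Delta^*\to0$ follows from the bounds.

\emph{Upper bounds.} For every order, $1-V\le(1+\tau/r)q$, whence $\E(1-V)^2\lesssim q^2$. We may assume that $q$ is so small that $\sigma^2\ge1/2$. Then $\kappa\le\Var V/(2\sigma^4)\lesssim q^2$, $\lambda_3\lesssim m_3$ and $\lambda_4\lesssim q^2$. Theorem \ref{t:fixed} gives both upper bounds.

\emph{Lower bound.} $W$ has an atom of mass at least $2^{-n}$, so we may assume that $n$ exceeds a large absolute constant. We exhibit one order with $\Delta(W)\ge cq^2-Cm_4$ and another with $\Delta(W)\ge cm_4$. Together they give $q^2\lesssim\Delta^*+m_4\lesssim\Delta^*$.

\emph{The first order.} Put the $r$ scores of smallest modulus last, and the $r$ scores of largest modulus just before them. Let $V_1=\sum_{j\le n-r}s_j^2\ge1/2$. Then $V\ge V_1$ on $\{\tau\le r\}$ and $V\le V_1-q$ on $\{\tau\ge2r\}$. Both events have probability at least $c$. Hence $\sigma\ge c$ and $\lambda_4\lesssim m_4$, while $\kappa\ge\E(V-\sigma^2)^2/8\gtrsim q^2$. Theorem \ref{t:fixed} gives $\Delta(W)\ge cq^2-Cm_4$.

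\emph{The second order.} Let $|s_1|\ge\dots\ge|s_n|$, so that $s_j^2\le1/j$. Then $1-V\le2\tau/n$ and $\sigma^2=1-O(n^{-1/2})$. Take $w_j=s_j/\sigma$ and $\Lambda=\sum_{j=1}^nw_j^4$. For large $n$,
\[
n^{-1}\le m_4\le\Lambda\le2,\qquad\max|w_j|<\pi/2,\qquad\E\theta^2\lesssim n^{-2},\qquad\E|U-1|^3\lesssim n^{-3/2}.
\]
If $\tau'$ is an independent copy of $\tau$, proposition \ref{p:design}(a) gives
\[
n\Var V\le\frac12\E\frac{n(\tau-\tau')^2}{(n-\max(\tau,\tau'))^2}\longrightarrow\Var|Z|=1-\frac2\pi<\frac25 .
\]
The middle expression does not involve the scores. So for large $n$,
\begin{equation}\label{e:var}
\Var U\le\frac2{5n}\le\frac25\Lambda .
\end{equation}

Fix $|t|\le1$. Put $\Pi_k=\prod_{j\le k}\cos(tw_j)>0$ and $g=\E(\e^{\ii tW}\mid\tau)$. By \eqref{e:dec} and \eqref{e:cf}, $|g-\e^{-t^2U/2}|\lesssim\rho^2+\Lambda+\theta$. Also $|\Pi_\nu-\e^{-t^2U/2}|\lesssim\Lambda$. Hence $\|g-\Pi_\nu\|_2\lesssim\Lambda$.

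The mean of $g-\Pi_\nu$ is much smaller. To see this we use a product martingale, as in \cite{Mc}. By optional stopping, $\e^{\ii tW}/\Pi_\nu=\prod_{j\le\nu}(1+\ii\varepsilon_j\tan(tw_j))$ has mean one, so $\E[(g-\Pi_\nu)/\Pi_\nu]=0$. The number $\Pi_n$ is not random, and $0\le1-\Pi_n/\Pi_\nu\le\frac12\sum_{j>\nu}w_j^2\lesssim\tau/n$. Therefore
\begin{equation}\label{e:prod}
\E\e^{\ii tW}-\E\Pi_\nu=\E\Bigl[(g-\Pi_\nu)\Bigl(1-\frac{\Pi_n}{\Pi_\nu}\Bigr)\Bigr]=O(n^{-1/2}\Lambda).
\end{equation}

Next, $\ln\cos x\le-x^2/2-x^4/12$ for $|x|<\pi/2$. By monotonicity, $\sum_{j\le\nu}w_j^4\ge(1-\tau/n)\Lambda$. Since $U\le2$ and $\E U=1$,
\begin{align*}
\E\Pi_\nu&\le\e^{-t^2/2-t^4\Lambda/12}\,\E\e^{-t^2(U-1)/2}+Cn^{-1/2}\Lambda\\
&\le\e^{-t^2/2-t^4\Lambda/12}\Bigl(1+\frac{t^4}8\Var U\Bigr)+Cn^{-1/2}\Lambda
\le\e^{-t^2/2-t^4\Lambda/30}+Cn^{-1/2}\Lambda .
\end{align*}
The last step uses \eqref{e:var} and $\frac1{12}-\frac1{20}=\frac1{30}$. With \eqref{e:prod} this gives
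\[
\e^{-t^2/2}-\E\e^{\ii tW}\ge(ct^4-Cn^{-1/2})\Lambda,\qquad|t|\le1 .
\]
By \eqref{e:fejer}, $\Delta(W)\gtrsim\Lambda\ge m_4$ for large $n$.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:table} and proposition \ref{p:stud}]
For median scores $|s_j|=n^{-1/2}$, so $q\asymp m_3=n^{-1/2}$ and $\Delta^*\lesssim n^{-1/2}$. Conversely, $W$ takes no values in $(0,n^{-1/2})$, so $\Delta(W)\gtrsim n^{-1/2}$.

Divide the Wilcoxon scores by $n$. Each of the remaining three families then has $\sum(a_j-\bar a)^p\asymp n$ for $p=2,4$, so $m_4\asymp1/n$. Consecutive scores with ranks between $n/3$ and $2n/3$ differ by an amount of order $1/n$, so (S$_\delta$) holds with a fixed $\delta$. For large $n$, the $r$ largest values of $|a_j-\bar a|$ are all of order $1$, $\sqrt{\ln n}$ and $\ln n$ respectively. This gives the orders of $q$, and theorem \ref{t:worst} gives those of $\Delta^*$.

Finally, $R=\zeta Y/\sqrt v$, so $\Delta(R)\le\E\Delta_\tau$. Proposition \ref{p:stud} thus follows from \eqref{e:smooth}.
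\end{proof}

\begin{proof}[Proof of theorem \ref{t:full}]
Take $w=s$ and $M=\mu-B$. Then $S=\zeta(M+Y)$ and $v\le U=V\le1$. By \eqref{e:theta}, $\E\theta\lesssim(n^{-1/2}m_4)^{1/2}\le m_3$. By \eqref{e:dec}, it follows that $\E\mu^2+\E(1-v)\lesssim\omega$.

(a) The number $\beta'=\E\min(M^2,1)$ satisfies $\beta'\lesssim\beta+\omega$ and $\beta\lesssim\beta'+\omega$. We have
\[
\sup_x|\Phi_{M,v}(x)-\Phi(x)|\lesssim\min(M^2,1)+1-v,
\]
by Taylor's formula if $v\ge1/2$ and trivially otherwise. Also $\Prob(v<1/2)\lesssim\omega$. So \eqref{e:cdf} and \eqref{e:BE} give the upper bound. For $|t|\le1$, \eqref{e:cf} gives
\[
\e^{-t^2/2}-\E\e^{\ii tS}=\e^{-t^2/2}\E(1-\cos tM)+O(\omega).
\]
Since $\int_{-1}^1(1-|t|)(1-\cos tx)\,dt=1-F(x)\gtrsim\min(x^2,1)$, the lower bound follows from \eqref{e:fejer}. Under (A1) and (A3), $\omega\to0$, which gives the criterion.

(b) By \eqref{e:dec} and \eqref{e:cf}, the difference is $O(n^{-1}+t^4m_4+|t|\sqrt{\E\theta}+t^2\E\theta)$. Under (A1), $m_4\le m_3\to0$.

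(c) Under a uniformly random order, the sum of the last $k$ squared scores has mean $k/n$. The square of the sum of the last $k$ scores has mean $k(n-k)/(n(n-1))\le k/n$. So the averages of $1-\sigma^2$ and of $\beta$ are at most $\E\tau/n\lesssim n^{-1/2}\le m_3$. Now apply (a).

(d) Let $s^*=\max|s_j|\to0$ and let $\alpha$ be the sum of the $r$ largest $|s_j|$. Then $1\le s^*\alpha+n(\alpha/r)^2\le s^*\alpha+\alpha^2$, so $\liminf\alpha\ge1$. For large $n$ there is therefore a set $I$ of at most $r$ scores of one sign whose sum has modulus in $[1/3,1/2]$. The sum of their squares is at most $s^*/2$.

Put these scores in positions $n-r-|I|+1,\dots,n-r$, and arrange the others uniformly at random. Write $B=B'+B''$, where $B'$ is the contribution of $I$. Given $\tau$, the sum $B''$ consists of at most $\tau$ terms drawn without replacement from at least $n/2$ numbers. These numbers have a total of modulus at most $1/2$ and a sum of squares at most $1$. Hence the average of $\E[(B'')^2+1-V]$ over the arrangements is $O(s^*+n^{-1/2})$. Fix arrangements for which $B''\tendsp0$ and $V\tendsp1$.

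We have $|B'|\le1/2$, $B'=0$ on $\{\tau\le r\}$, and $|B'|\ge1/3$ on $\{\tau\ge2r\}$. Along a subsequence, $|B'|$ converges in law to a bounded variable $X$ with $\Prob(X=0)>0$ and $\Prob(X\ge1/3)>0$. By (b), $\E\e^{\ii tS}\to\e^{-t^2/2}\E\cos(tX)$ along it. The limit law is nondegenerate. It is not normal, because $\E\cos(tX)$ is the characteristic function of a bounded nondegenerate law. The convergence of types theorem completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZ} P.~J. Bickel and W.~R. van Zwet, Asymptotic expansions for the power of distributionfree tests in the two-sample problem, \emph{Ann. Statist.} 6 (1978), 937--1004.

\bibitem{BH} D. Blackwell and J.~L. Hodges, Design for the control of selection bias, \emph{Ann. Math. Statist.} 28 (1957), 449--460.

\bibitem{Bo} S.~G. Bobkov, Proximity of probability distributions in terms of Fourier--Stieltjes transforms, \emph{Russian Math. Surveys} 71 (2016), 1021--1079.

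\bibitem{BCG} S.~G. Bobkov, G.~P. Chistyakov and F. G\"otze, Berry--Esseen bounds for typical weighted sums, \emph{Electron. J. Probab.} 23 (2018); arXiv:1709.06848.

\bibitem{ER} P. Erd\H os and A. R\'enyi, On the central limit theorem for samples from a finite population, \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 4 (1959), 49--61.

\bibitem{Ha} E. Haeusler, On the rate of convergence in the central limit theorem for martingales with discrete and continuous time, \emph{Ann. Probab.} 16 (1988), 275--299.

\bibitem{Ho} T. H\"oglund, Sampling from a finite population. A remainder term estimate, \emph{Scand. J. Statist.} 5 (1978), 69--71.

\bibitem{Mc} D.~L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.

\bibitem{Mo} J.-C. Mourrat, On the rate of convergence in the martingale central limit theorem, \emph{Bernoulli} 19 (2013), 633--645.

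\bibitem{Ro} J. Robinson, An asymptotic expansion for samples from a finite population, \emph{Ann. Statist.} 6 (1978), 1005--1011.

\bibitem{RR} W.~F. Rosenberger and A.~L. Rukhin, Bias properties and nonparametric inference for truncated binomial randomization, \emph{J. Nonparametr. Stat.} 15 (2003), 455--465.

\bibitem{Ru} A.~L. Rukhin, Nonparametric inference for balanced randomization designs, \emph{J. Statist. Plann. Inference} 137 (2007), 967--984.

\bibitem{Sk} V. Skorniakov, On asymptotic normality of certain linear rank statistics, arXiv:1709.02637 (2017).

\bibitem{ZR} Y. Zhang and W.~F. Rosenberger, On linear rank tests for truncated binomial randomization, \emph{Statist. Probab. Lett.} 72 (2005), 83--92.

\end{thebibliography}

\end{document}
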